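# An interior point method for robust linear optimization with budget uncertainty in Õ(√min{m,n}) iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Budget uncertainty is popular because it turns a robust linear program into an ordinary one. However, this reformulation adds a variable and a constraint for every uncertain coefficient. For $n$ variables and $m$ uncertain constraints, the known iteration bounds of practical interior point methods therefore grow to about $\sqrt{mn}$. We show that this loss can be avoided. For feasible problems with bounded variables, we compute a solution that is feasible and optimal up to an additive error $\varepsilon$ with $\tilde O(\sqrt{\min\{m,n\}})$ Newton steps. Here, $\tilde O$ hides factors that are polylogarithmic in the dimensions, the magnitude of the data, and $1/\varepsilon$. Up to such factors, this is the bound of Lee and Sidford for linear programs without uncertainty. A randomized implementation uses $\tilde O(mn\sqrt{\min\{m,n\}})$ real arithmetic operations. For dense problems with $m=n$, this improves the cubic bound of cutting-plane methods to $\tilde O(n^{2.5})$. Both results follow from a general theorem: $\tilde O(\sqrt k)$ Newton steps suffice whenever deleting $k$ given rows and columns leaves a constraint matrix of bounded treedepth.

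**Keywords** Robust optimization · Budget uncertainty · Linear programming · Interior point methods · Treedepth

**Mathematics Subject Classification** 90C05 · 90C17 · 90C51 · 68Q25

## 1 Introduction

A robust model is only useful if it is not much harder to solve than the model it protects. The budget uncertainty of Bertsimas and Sim [3, 4] is widely regarded as meeting this requirement, since its robust counterpart is again a linear program of polynomial size. Yet polynomial size leaves room for a substantial slowdown. Büsing, Gersing, and Koster [8] found that the linear relaxations are a bottleneck of their branch and bound algorithm for robust binary optimization, consuming 93% of the running time on their largest knapsack instances. They ask for better ways to solve these relaxations. They also propose extending their algorithm to uncertain constraints, where the relaxations are much larger still. In this paper, we study how fast such relaxations can be solved.

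Consider a *nominal* linear program $\min\{c^Tx \mid a_j^Tx\ge b_j\ \forall j\in[m],\ x\in[0,1]^n\}$ with $m\geq1$. The objective, which has index $j=0$, and every constraint have their own *deviations* $\hat a_{ji}\ge0$ and *budget* $\Gamma_j\in[0,n]$. With

$$\pi_j(x)=\max\Big\{\sum_{i=1}^n\hat a_{ji}u_ix_i\ \Big|\ u\in[0,1]^n,\ \sum_{i=1}^n u_i\le\Gamma_j\Big\},$$

the robust counterpart is

$$\text{RLP}\qquad \min\ c^Tx+\pi_0(x)\quad\text{s.t.}\quad a_j^Tx-\pi_j(x)\ge b_j\ \ \forall j\in[m],\quad x\in[0,1]^n.$$

Dualizing the inner problems gives the compact reformulation [4]

$$\text{REF}\qquad\begin{aligned}\min\ &c^Tx+\Gamma_0z_0+\textstyle\sum_ip_{0i}\\ \text{s.t. }&a_j^Tx-\Gamma_jz_j-\textstyle\sum_ip_{ji}\ge b_j&&\forall j\in[m]\\ &p_{ji}+z_j\ge\hat a_{ji}x_i&&\forall (j,i)\text{ with }\hat a_{ji}>0\\ &x\in[0,1]^n,\quad p,z\ge0.\end{aligned}$$

The number $N$ of variables $p_{ji}$ can be of order $mn$.

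There are two established ways of solving RLP to high accuracy, compared computationally by Fischetti and Monaci [13] and Bertsimas et al. [2]. The first is to solve REF. Classical path-following [22] needs $\tilde O(\sqrt{N+m+n})$ iterations for this. Lee and Sidford [18] replaced the number of constraints by the rank, which gives $\tilde O(\sqrt{\min\{m,n\}})$ iterations for the nominal problem. Their result does not help for REF, because REF and its dual both have at least $N$ degrees of freedom. The universal barrier [21] of RLP has parameter $O(n)$, but evaluating it requires high-dimensional integration.

The second way is to separate scenarios. The cutting-plane method of Jiang et al. [17] then takes $\tilde O(n(\mathrm{nnz}+n^2))$ operations, where $\mathrm{nnz}$ is $m+n$ plus the number of non-zero coefficients and deviations. For dense problems with $m=n$, neither approach gives a bound below $n^3$.

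Other methods do not close this gap. Solvers running in matrix multiplication time [9] would be applied to a matrix of order $N$. Algorithms for small treewidth [12] or block structure [11] are nearly linear in $N$, but their dependence on the number of linking rows or columns is too large here. Oracle-based first-order methods [1, 5] depend polynomially on $1/\varepsilon$.

We call $x\in[0,1]^n$ an *$\varepsilon$-solution* if it violates no constraint by more than $\varepsilon$ and its objective value exceeds the optimum by at most $\varepsilon$. We count arithmetic operations on real numbers, including roots, logarithms, exponentials, and draws of uniform or Gaussian numbers. The notation $\tilde O$ hides powers of the logarithms of the dimensions, of $1/\varepsilon$, and of a bound $U\ge1$ on the absolute values of the data.

**Theorem 1** *Let RLP be feasible and $\varepsilon\in(0,1)$. There is a randomized interior point method that, with probability at least $1-\varepsilon$, computes an $\varepsilon$-solution with*

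$$\tilde O\big(\sqrt{\min\{m,n\}}\big)\ \text{ Newton steps and }\ \tilde O\big(mn\sqrt{\min\{m,n\}}\big)\ \text{ operations.}$$

*A variant for sparse data uses $\tilde O(\sqrt n)$ Newton steps and $\tilde O(\sqrt n\,(\mathrm{nnz}+n^2))$ operations.*

The last bound improves the cutting-plane bound by a factor of $\sqrt n$ and equals the bound of Lee and Sidford [19] for the nominal problem. Both comparisons are up to polylogarithmic factors. In particular, our dependence on $\log(1/\varepsilon)$ is polynomial rather than linear.

Our contribution has three parts.

- We prove an iteration bound of $\tilde O(\sqrt k)$ for linear programs whose matrix has bounded treedepth after deleting $k$ rows and columns (Theorem 2). Deleting all columns or all rows gives the setting of Lee and Sidford.
- We construct barrier weights of total size $O(k)$ that control all slacks. They are built from a hierarchy of differences of projections, whose local members are scaled by the weight below them.
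- We show how to maintain the resulting linear systems. These are Schur complements and not of the form $A^T\operatorname{diag}(h)A$ with fixed $A$ treated in [19].

We build on several known ideas. Following a weighted central path, measuring steps in a mixed norm, and steering the weights with an exponential potential are due to Lee and Sidford [18]. Using leverage scores of a slightly distorted primal-dual scaling as weights comes from van den Brand et al. [7].

**Outline** In Sect. 2, we state the general theorem and derive Theorem 1. In Sect. 3, we decompose the projection that defines a Newton step. We use this decomposition in Sect. 4 to define the weights and to prove the central contraction estimate. Sect. 5 describes the algorithm, and Sect. 6 bounds its running time.

## 2 Linear programs with a small border

Consider a linear program

$$\text{LP}\qquad\min\{c^Tx\mid Ax\ge b,\ 0\le x\le 1\}.$$

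Its *incidence graph* has a vertex for every row and column of $A$ and an edge for every non-zero entry. Let $V$ be the vertex set and $M=|V|$.

We call $T\subseteq V$ a *border of depth $D$* if there is a rooted forest on $V\setminus T$ with two properties. First, every path from a root to a leaf has at most $D$ vertices. Second, every edge of the incidence graph with both ends outside $T$ joins a vertex to one of its descendants. In other words, deleting $T$ leaves a graph of treedepth at most $D$. For $v\notin T$, let $S_v$ consist of $v$ and its descendants, and let $d_v$ be the number of vertices of $T$ adjacent to $S_v$.

**Theorem 2** *Fix $D$. Let LP be feasible, let $\varepsilon\in(0,1)$, and let a border $T$ of depth $D$ and size $k\ge1$ be given with its forest. With probability at least $1-\varepsilon$, Algorithm 1 computes an $\varepsilon$-solution with $\tilde O(\sqrt k)$ Newton steps and $\tilde O(\sqrt k\,Z)$ operations, where*

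$$Z=M+k^2+\sum_{v\notin T}\min\{d_v^2,k\}.$$

*If $T$ contains only columns, then $Z$ can be replaced by $M+\mathrm{nnz}(A)+k^2$. The hidden constants and exponents depend on $D$.*

Theorem 1 follows because REF has two natural borders.

*Proof of Theorem 1* We may require $z_j,p_{ji}\le U$ and scale these variables to $[0,1]$. In an $\varepsilon'$-solution of REF, we have $\pi_j(x)\le\Gamma_jz_j+\sum_ip_{ji}+n\varepsilon'$. Hence, $\varepsilon'=\varepsilon/(n+1)$ suffices. We refer to the two types of constraints as row $j$ and row $(j,i)$.

First, let $T$ consist of the columns $x_i$. For every $j$, take $z_j$ as a root and row $j$ as its child, omitting the latter for $j=0$. Below this, attach all rows $(j,i)$, each with the child $p_{ji}$. This gives depth four and $k=n$. We have $d_v\le1$ except for $O(m)$ vertices, and thus $Z=O(mn+n^2)$. Since $T$ contains only columns, we also obtain the bound for sparse data.

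Second, let $T$ consist of all columns $z_j$ and rows $j$. Take every $x_i$ as a root, the rows $(j,i)$ as its children, and $p_{ji}$ as the child of row $(j,i)$. This gives depth three and $k=2m+1$. We have $d_v\le2$ except at the roots, and thus $Z=O(mn+m^2)$. We use the first border if $n\le m$ and the second otherwise. □

The first border remains valid if row $(j,i)$ contains an arbitrary affine function of $x$, if $z_j$ is restricted to an interval, and if constraints in $x$ are added. The bound $\tilde O(\sqrt n(\mathrm{nnz}+n^2))$ therefore covers the node relaxations of [8], with cliques and optimality-cuts, for any number of uncertain constraints. It also covers conditional value-at-risk constraints [23] over finitely many scenarios with affine losses.

To prove Theorem 2, we bring LP into a form with an obvious interior point. Add a column $x_0$ to the border, let $\Lambda=(U+1)(MU+1)/\varepsilon$, and consider

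$$\min\{c^Tx-\Lambda x_0\mid \mathbf 1+Ax-(b+\mathbf 1)x_0\ge0,\ 0\le x\le1,\ 0\le x_0\le1\}.$$

A feasible point within $\varepsilon$ of the optimum satisfies $c^Tx+\Lambda(1-x_0)\le v(\text{LP})+\varepsilon$, where $v(\text{LP})$ is the optimal value of LP. It follows that $\Lambda(1-x_0)\le MU+1$. Since $Ax-b\ge-(b+\mathbf 1)(1-x_0)$, the vector $x$ is an $\varepsilon$-solution of LP.

We write each upper bound as a row. This row becomes a child of its column, or a root if the column is in the border. The parameters $D,k,M,Z$ grow by at most constant factors. After renaming, we have to minimize $c^{*T}x$ up to an error $\varepsilon$ over the polytope

$$s(x):=(x,\ \mathbf 1+Ax)\ge0,\qquad s(x)\in\mathbb R^V,$$

whose constraints include $x\le1$.

From now on, constants in $O(\cdot)$ depend only on $D$. Let $\lambda=\max\{\lambda_0,\log(4MU/\varepsilon)\}$ for the original data, where $\lambda_0$ is sufficiently large in terms of $D$. Then $M$ and the absolute values of the entries of the new matrix $A$ are at most $e^\lambda$. Operations on vectors are entrywise, and a vector multiplied with a matrix or subspace acts as a diagonal matrix. We write $|\cdot|$ for the Euclidean norm and $w(S)=\sum_{r\in S}w_r$.

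## 3 A decomposition of the Newton projection

A Newton step is a projection onto a rescaled copy of the subspace $L=\{(x,Ax)\}$. We build this subspace by activating rows and columns from the leaves upwards. For $X\subseteq V$, let

$$L(X)=\Big\{u\in\mathbb R^V\ \Big|\ u_l=0\text{ for columns }l\notin X,\quad u_r=\sum_lA_{rl}u_l\text{ for rows }r\in X\Big\}.$$

Thus, an inactive variable is fixed, the slack of an inactive row is free, and $L(V)=L$. Activating a column $l$ adds the generator $g_l=e_l+\sum_rA_{rl}e_r$. Activating a row $r$ imposes orthogonality to $g_r=e_r-\sum_lA_{rl}e_l$. In both cases, the dimension changes by one. For a *scaling* $h\in\mathbb R^V_{>0}$, let $P(X)$ be the orthogonal projection onto $h^{1/2}L(X)$. Note that $P(\emptyset)$ is a diagonal 0/1 matrix.

Let $C$ and $R$ be the sets of columns and rows in $T$. We extend the forest to a tree by two *border nodes*. The node $R$ is the root, $C$ is its only child, and the roots of the forest are the children of $C$. All other nodes are *local*. We write $u\prec v$ if $u$ is a proper descendant of $v$. We set $S_C=S_R=V$ and let $E_v$ be the coordinate projection onto $S_v$.

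Each node has an active set $X_v^-$ before and $X_v$ after its activation:

| node | $X_v^-$ | $X_v$ |
|---|---|---|
| local $v$ | $S_v\setminus\{v\}$ | $S_v$ |
| $C$ | $V\setminus T$ | $V\setminus R$ |
| $R$ | $V\setminus R$ | $V$ |

Let $\sigma_v=1$ if $v$ activates columns and $\sigma_v=-1$ otherwise. Define

$$P_v=P(X_v),\qquad P_v^-=P(X_v^-),\qquad Q_v=\sigma_v(P_v-P_v^-).$$

As the two subspaces are nested, $Q_v$ is an orthogonal projection. Its rank is one for local nodes, and $|C|$ and $|R|$ for the border nodes. Its range is spanned by the vectors

$$(I-P_v^-)h^{1/2}g_l\qquad\text{or}\qquad P_v^-h^{-1/2}g_r\tag{1}$$

for the columns $l$ or rows $r$ that $v$ activates.

**Lemma 1** *For every node $v$, we have $Q_v=E_vQ_vE_v$ and $E_vP_v=P_vE_v$, as well as*

$$P_v=P(\emptyset)+\sum_{u\preceq v}\sigma_uQ_u.\tag{2}$$

*Furthermore, for $v\preceq u$,*

$$E_vP_u=E_vP_v+\sum_{v\prec a\preceq u}\sigma_aE_vQ_a.\tag{3}$$

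*Proof* Let $X\subseteq V\setminus T$ be a union of disjoint sets $S_u$. No edge joins two of these sets. Hence, $P(X)$ is block diagonal, agrees with $P(S_u)$ on the block $S_u$, and agrees with $P(\emptyset)$ outside $X$. This gives the first two statements for local nodes, and they are trivial for border nodes. It also shows, for $v\neq R$, that $P_v^--P(\emptyset)$ is the sum of $P_u-P(\emptyset)$ over the children $u$ of $v$. The same holds for $v=R$, since $P_R^-=P_C$. Now (2) follows by induction. Finally, (3) follows from (2), because $E_vQ_a=0$ if $a$ and $v$ are incomparable. □

Although $Q_v$ is a difference of two projections, its derivative has the same form as that of a single one.

**Lemma 2** *Let $h$ vary smoothly, let $\Xi=\operatorname{diag}(\dot h/h)$, and let $J_v=I-P_v-P_v^-$. Then $\|J_v\|_2\le1$ and*

$$\dot Q_v=\tfrac12(J_v\Xi Q_v+Q_v\Xi J_v).$$

*In particular, $\|\dot Q_v\|_2\le\|\Xi\|_2$ and $(\dot Q_v)_{rr}^2\le(Q_v)_{rr}\,|e_r^TJ_v\Xi Q_v|^2$.*

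*Proof* Let $P'$ and $P''=P'+Q_v$ be the smaller and the larger of $P_v,P_v^-$. Then $J_v=(I-P'')-P'$ is a difference of projections with orthogonal ranges, so its norm is at most one. Differentiating $P=W(W^TW)^{-1}W^T$ with $\dot W=\frac12\Xi W$ shows that $\dot P$ is the symmetric part of $(I-P)\Xi P$. Moreover,

$$(I-P'')\Xi P''-(I-P')\Xi P'=(I-P'')\Xi Q_v-Q_v\Xi P',$$

which has the same symmetric part as $J_v\Xi Q_v$. The last statement is the Cauchy–Schwarz inequality, since $(\dot Q_v)_{rr}$ is the inner product of the $r$-th rows of $J_v\Xi Q_v$ and $Q_v$. □

## 4 Balanced weights

A *state* consists of weights $w\in\mathbb R^V_{>0}$ and a cost vector $c$, which we extend by zeros on the rows. Its *center* is the slack vector $s=s(x)$ minimizing $c^Tx-\sum_{r\in V}w_r\log s_r$. The center is characterized by

$$c-w/s\in L^\perp.\tag{4}$$

The number of iterations will be proportional to $\sqrt{w(V)}$. On the other hand, a slack with a small weight can change abruptly unless its diagonal entries in the projections $Q_v$ are small. Taking the sum of these entries as its weight would give a total of $M$. We avoid this by charging each local projection only a small fraction of the weight that its subtree already has.

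### 4.1 The target weights

Let $\alpha=\lambda^{-2}$ and $\eta=\lambda^{-6}$. For a state, let

$$h=w/s^2,\qquad\tilde h=h^{1-\alpha},$$

and let $\tau^v$ be the diagonal of $Q_v$ for the scaling $\tilde h$. For local nodes, we set $\mu_v=w(S_v)$ and $\eta_v=\eta\mu_v$. For border nodes, we set $\mu_v=\eta_v=1$. The *target weights* are

$$\hat w_r=\sum_v\eta_v\tau^v_r+\begin{cases}1&\text{for }r\in T,\\ 1/M+\eta_r&\text{for }r\notin T.\end{cases}\tag{5}$$

We call a state *balanced* if $\|\log(w/\hat w)\|_\infty\le\lambda^{-3}$ and $\|c\|_\infty\le e^{30\lambda}$.

**Lemma 3** *In a balanced state, we have $w(V)\le4k$, $w\ge1/(2M)$, and $\|\log h\|_\infty=O(\lambda)$. In particular, $0.9\le h/\tilde h\le1.1$.*

*Proof* Each vertex lies in $S_v$ for at most $D$ local nodes $v$. Summing (5) thus gives $\hat w(V)\le2k+1+2\eta D\,w(V)$, which implies the first bound. The second follows from $\hat w\ge1/M$.

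All slacks are at most $e^{O(\lambda)}$. The point $x^0=e^{-20\lambda}\mathbf 1$ has slacks $s^0\ge e^{-20\lambda}$, and (4) yields

$$\sum_rw_rs_r^0/s_r=w(V)+c^T(x^0-x)\le e^{O(\lambda)}.$$

Hence, all slacks are at least $e^{-O(\lambda)}$. Finally, $\|\log(h/\tilde h)\|_\infty=\alpha\|\log h\|_\infty=O(1/\lambda)$. □

We measure a vector $y$ at each node by

$$\|y\|_v=\Big(\frac1{\mu_v}\sum_{r\in S_v}w_ry_r^2\Big)^{1/2}.$$

Let $\|y\|_v^\uparrow=\max_{a\succ v}\|y\|_a$ for local nodes and $\|y\|^\uparrow_v=0$ for border nodes. The next lemma transfers the information in (5) from $\tilde h$ to the scalings used in Newton steps.

**Lemma 4** *Consider a balanced state and the projections for a scaling $h'$ with $1/2\le h'/\tilde h\le2$. Then*

$$(Q_v)_{rr}\le\lambda^{O(1)}w_r/\mu_v\tag{6}$$

*for all nodes $v$ and all $r\in V$. The operator $\mathcal P=w^{-1/2}P(V)w^{1/2}$ satisfies*

$$\|y-2\mathcal Py\|_v\le\|y\|_v+\lambda^{O(1)}\|y\|_v^\uparrow.\tag{7}$$

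*Proof* We prove (6) by induction from the leaves. The tree has at most $D+2$ levels, so the exponents stay bounded. Let $\Delta=\operatorname{diag}(h'/\tilde h)^{1/2}$, let $\tilde Q_v$ be the projection for $\tilde h$, and let $x$ be a unit vector in the range of $Q_v$.

If $\sigma_v=1$, let $y=\Delta\tilde Q_v\Delta^{-1}x$. Since $\Delta^{-1}x\in\tilde h^{1/2}L(X_v)$, the difference $x-y$ lies in the range of $P_v^-$, and thus $x=(I-P_v^-)y$. If $\sigma_v=-1$, let $y=\Delta^{-1}\tilde Q_v\Delta x$. Since $\Delta x$ is orthogonal to $\tilde h^{1/2}L(X_v)$, the difference $x-y$ lies in the kernel of $P_v^-$, and thus $x=P_v^-y$.

In both cases, $|y|\le2$ and $|y_r|\le2\sqrt{\tau_r^v}\le\lambda^{O(1)}\sqrt{w_r/\mu_v}$ by (5). For every $u\prec v$, it follows that $|E_uy|\le\lambda^{O(1)}\sqrt{\mu_u/\mu_v}$. For local $u$, this is obtained by summation, and for $u=C$ we have $\mu_u=\mu_v=1$. The induction hypothesis gives

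$$|(Q_uy)_r|\le\sqrt{(Q_u)_{rr}}\,|E_uy|\le\lambda^{O(1)}\sqrt{w_r/\mu_v}.$$

For fixed $r$, at most $D+1$ of these terms are non-zero. By (2), we obtain $|x_r|\le\lambda^{O(1)}\sqrt{w_r/\mu_v}$. Maximizing over $x$ proves (6).

For border nodes, (7) holds because $I-2P(V)$ is an isometry. For a local node, we apply (3) with $u=R$. The isometry $I-2P_v$ commutes with $E_v$ and contributes $\|y\|_v$. Each ancestor $a$ contributes at most

$$2\mu_v^{-1/2}\,\|E_vQ_a\|_F\,|E_aw^{1/2}y|\le\lambda^{O(1)}\|y\|_a,$$

since $\|E_vQ_a\|_F^2=\sum_{r\in S_v}(Q_a)_{rr}\le\lambda^{O(1)}\mu_v/\mu_a$. □

### 4.2 A contraction estimate

Changing the weights moves the center and thereby the target. To catch up with the target, we need it to move more slowly than the weights. In (7), the large error term involves only ancestors. We can therefore absorb it with the norm

$$\|y\|=\max_vB^{-\operatorname{depth}(v)}\|y\|_v.$$

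Here, border nodes have depth zero, the roots of the forest have depth one, and $B$ is a sufficiently large fixed power of $\lambda$. We have $B^{-\operatorname{depth}(v)}\|y\|_v^\uparrow\le\|y\|/B$. Thus, in the situation of Lemma 4,

$$\|y-2\mathcal Py\|\le(1+\lambda^{-3})\|y\|\qquad\text{and}\qquad\|\mathcal Py\|\le2\|y\|.\tag{8}$$

In a balanced state, $w_r\ge\eta\mu_r/2$ for $r\notin T$ and $w_r\ge1/2$ for $r\in T$. Together with $w(V)\le4k$, this gives

$$\lambda^{-O(1)}\|y\|_\infty\le\|y\|\le2\sqrt k\,\|y\|_\infty.\tag{9}$$

**Proposition 1** *Let a smooth curve of states pass through a balanced state. Write $\beta=\dot w/w$, and let $f$ satisfy $\dot c-wf/s\in L^\perp$. Then, at this state,*

$$\|\dot s/s\|\le2\|\beta\|+2\|f\|,\qquad\Big\|\frac d{d\theta}\log\tilde h\Big\|\le\|\beta\|+4\|f\|,$$

*and*

$$\Big\|\frac d{d\theta}\log\hat w\Big\|\le\Big(1-\frac\alpha2\Big)\|\beta\|+5\|f\|.\tag{10}$$

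*Proof* Let $\delta=\dot s/s$. Differentiating (4) shows that $w^{1/2}(\beta-f-\delta)$ is orthogonal to $h^{1/2}L$, while $w^{1/2}\delta$ lies in this subspace. Hence, $\delta=\mathcal P(\beta-f)$ for the scaling $h$. The derivative of $\log\tilde h$ is $\xi=(1-\alpha)(\beta-2\delta)$, so (8) gives

$$\|\xi\|\le(1-\alpha)(1+\lambda^{-3})\|\beta\|+4\|f\|.\tag{11}$$

This proves the first two statements. In the rest of the proof, all projections refer to $\tilde h$, and $\Xi=\operatorname{diag}(\xi)$. We split the derivative of $\log\hat w$ into $\phi+\psi$, where $\phi$ comes from the diagonals $\tau^u$ and $\psi$ from the coefficients $\eta_u$. Fix a node $v$.

We start with $\phi_r=\sum_u\eta_u\dot\tau_r^u/\hat w_r$. For $r\in S_v$, only nodes $u$ comparable with $v$ contribute, and the following sums range over these. Lemma 2, the Cauchy–Schwarz inequality, and $\sum_u\eta_u\tau^u\le\hat w$ yield

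$$\sum_{r\in S_v}\hat w_r\phi_r^2\le\sum_u\eta_u\|E_vJ_u\Xi Q_u\|_F^2.\tag{12}$$

If $u\preceq v$ or $v$ is a border node, then

$$\|E_vJ_u\Xi Q_u\|_F\le\|\Xi Q_u\|_F=\|E_v\Xi Q_u\|_F.$$

Otherwise, $v$ is local and $v\prec u$. By (3), $E_vJ_u$ is $E_v(I-2P_v)$ plus a combination of the matrices $E_vQ_a$ for $v\prec a\preceq u$, with coefficients of absolute value at most two. Hence,

$$\|E_vJ_u\Xi Q_u\|_F\le\|E_v\Xi Q_u\|_F+2\sum_{v\prec a\preceq u}\|E_vQ_a\|_F\,\|E_a\Xi Q_u\|_F.$$

The main terms satisfy

$$\sum_u\eta_u\|E_v\Xi Q_u\|_F^2=\sum_{r\in S_v}\xi_r^2\sum_u\eta_u\tau_r^u\le\sum_{r\in S_v}\hat w_r\xi_r^2.$$

There are $O(1)$ remaining terms. Using $\eta_a\tau^a\le\hat w$, $\eta_u\tau^u\le\hat w$, and $\eta_a\ge\eta\mu_a$, each satisfies

$$\eta_u\|E_vQ_a\|_F^2\,\|E_a\Xi Q_u\|_F^2\le\frac{\hat w(S_v)}{\eta_a}\sum_{r\in S_a}\hat w_r\xi_r^2\le\frac{4\mu_v}\eta\|\xi\|_a^2.$$

We apply Minkowski's inequality in (12) and replace $\hat w$ by $w$. This gives

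$$\|\phi\|_v\le(1+O(\lambda^{-3}))\|\xi\|_v+O(\lambda^3)\|\xi\|_v^\uparrow.\tag{13}$$

We turn to $\psi$. For local $u$, let $z_r^u=\eta_u(\tau_r^u+[u=r])$, where the bracket is one if $u=r$ and zero otherwise. Then

$$\hat w_r\psi_r=\sum_uz_r^u\,\dot\mu_u/\mu_u,\qquad\sum_uz_r^u\le\hat w_r,\qquad\sum_rz_r^u=2\eta\mu_u.$$

Since $|\dot\mu_u/\mu_u|\le\|\beta\|_u$, the Cauchy–Schwarz inequality gives $\hat w_r\psi_r^2\le\sum_uz_r^u\|\beta\|_u^2$. We sum over $r\in S_v$. The local nodes $u\preceq v$ contribute at most $2\eta D\mu_v\|\beta\|_v^2$, and the local nodes $u\succ v$ at most $\hat w(S_v)(\|\beta\|_v^\uparrow)^2$. Therefore,

$$\|\psi\|_v\le O(\lambda^{-3})\|\beta\|_v+2\|\beta\|_v^\uparrow.\tag{14}$$

For $B\ge\lambda^6$, inequalities (13) and (14) imply

$$\|\phi+\psi\|\le(1+O(\lambda^{-3}))\|\xi\|+O(\lambda^{-3})\|\beta\|.$$

Together with (11) and $\alpha=\lambda^{-2}$, this proves (10). □

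## 5 The path-following algorithm

In each iteration, we change the cost vector slightly, move the weights towards their target, and recompute the center. By (9), we can fix $\gamma=\lambda^{-O(1)}\le1/10$ such that, in every balanced state,

$$\|y\|\le10\gamma\quad\Longrightarrow\quad\|y\|_\infty\le\lambda^{-8}.\tag{15}$$

The step size for the costs is $\kappa=\alpha\gamma/(100\sqrt k)$.

### 5.1 Initialization and cost schedule

We start at $x^0=e^{-20\lambda}\mathbf 1$. Let $w_r=2$ for $r\in T$, and determine the other weights from the leaves upwards by

$$w_v=1/M+2\eta\,w(S_v).$$

All weights lie in $[1/M,2]$. We choose $c^0$ such that (4) holds at $x^0$. Then $\|c^0\|_\infty\le e^{21\lambda}$.

The row slacks lie in $[1/2,2]$, so $\tilde h_r/\tilde h_l\le e^{-36\lambda}$ for all rows $r$ and columns $l$. After normalizing their own coordinate to one, the vectors $\tilde h^{1/2}g_l$ and $\tilde h^{-1/2}g_r$ therefore differ from $e_l$ and $e_r$ by at most $e^{-17\lambda}$ per entry. The projections in (1) fix these unit vectors. Thus, $Q_v$ is within $O(e^{-16\lambda})$ of the coordinate projection onto $X_v\setminus X_v^-$. For these coordinate projections, (5) would give exactly $\hat w=w$. We conclude that the initial state satisfies

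$$\|\log(w/\hat w)\|_\infty\le e^{-14\lambda}.\tag{16}$$

The final cost vector is $(8k/\varepsilon)c^*$. We reach it in three phases.

1. Multiply the costs by $e^{-\kappa}$ per iteration until $\|c\|_\infty\le\kappa/(4M)$.
2. In one iteration, move linearly to $e^{-j\kappa}(8k/\varepsilon)c^*$. Here, $j\ge0$ is the smallest integer for which this vector obeys the same bound.
3. Multiply the costs by $e^\kappa$ in each of $j$ iterations.

This takes $O(\lambda/\kappa)=\tilde O(\sqrt k)$ iterations, and $\|c\|_\infty\le e^{30\lambda}$ holds throughout. We parametrize each iteration by $\theta\in[0,1]$. In Proposition 1, we can take $f=\mp\kappa\mathbf 1$ in the first and third phases by (4), and $f=s\dot c/w$ in the second. In a balanced state, we thus always have $\|f\|_\infty\le\kappa$ and $\|f\|\le\alpha\gamma/50$.

### 5.2 Updating the weights

Let $\rho=\log(w/\hat w)$ and $\Phi=\sum_r\cosh(\lambda^5\rho_r)$. We maintain $\Phi\le e^{3\lambda}$, which holds initially by (16). At the start of an iteration, we compute an estimate $\bar\rho$ with $\|\bar\rho-\rho\|_\infty\le\lambda^{-8}$ and set

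$$q=\sinh(\lambda^5\bar\rho),\qquad\beta\in\operatorname{argmin}\{q^Ty\mid\|y\|\le\gamma\}.\tag{17}$$

Appendix A shows how to compute $\beta$ in $\tilde O(M)$ operations. During the iteration, the weights are $we^{\theta\beta}$.

**Lemma 5** *If $\Phi\le e^{3\lambda}$ at the start of an iteration, then this bound holds throughout the iteration and all its states are balanced. Moreover, $\|\dot s/s\|\le3\gamma$ and $\|\frac d{d\theta}\log\tilde h\|\le2\gamma$.*

*Proof* At the start, $\|\rho\|_\infty\le4\lambda^{-4}$, so the state is balanced. By (15), the norms belonging to different values of $\theta$ agree up to a factor $1+O(\lambda^{-8})$. We use the norm at $\theta=0$ and denote its dual by $\|\cdot\|_*$.

As long as the state is balanced, Proposition 1 gives the last two bounds and

$$\|\dot\rho-\beta\|\le(1-\alpha/4)\gamma.$$

Thus, $\|\dot\rho\|\le2\gamma$ and $\|\dot\rho\|_\infty\le\lambda^{-8}$. Consequently, $\|\rho\|_\infty$ cannot reach $\lambda^{-3}$, and all states of the iteration are balanced.

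Since $\|\rho-\bar\rho\|_\infty\le2\lambda^{-8}$ throughout, we have $|\sinh(\lambda^5\rho_r)-q_r|\le3\lambda^{-3}(|q_r|+1)$. The norm depends only on the absolute values of the entries, and $q^T\beta=-\gamma\|q\|_*$. We obtain

$$\lambda^{-5}\dot\Phi\le q^T\dot\rho+6\lambda^{-3}\gamma\|q\|_*+M\le-\frac{\alpha\gamma}8\|q\|_*+M.$$

By (9), $\|q\|_*\ge\|q\|_1/(2\sqrt k)\ge(\Phi/2-M)/(2\sqrt k)$. As $k\le M\le e^\lambda$ and $\alpha\gamma=\lambda^{-O(1)}$, the derivative $\dot\Phi$ is negative whenever $\Phi\ge e^{3\lambda}/2$. □

### 5.3 Recentering

The preceding statements concern exact centers. The algorithm keeps a feasible slack vector $s'$ with $\|s/s'-1\|_\infty\le e^{-\lambda^2}$.

After updating $w$ and $c$, let $s$ be the new center and $y=s/s'-1$. Lemma 5 gives $\|y\|\le4\gamma$. Hence, Lemma 4 applies to the scaling $h'=w/s'^2$. A Newton step replaces $s'$ by $s'(1+\delta')$, where

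$$\delta'=\mathcal P(\mathbf 1-s'c/w)=\mathcal P\Big(\frac y{1+y}\Big)$$

by (4). Since $s-s'\in L$, we have $\mathcal Py=y$. The new error is therefore

$$\frac{y-\delta'}{1+\delta'}=\frac1{1+\delta'}\,\mathcal P\Big(\frac{y^2}{1+y}\Big).$$

By (8) and (15), we have $\|\delta'\|_\infty\le\lambda^{-8}$, and the new error has norm at most $\|y\|/2$. Thus, $O(\lambda^2)$ Newton steps restore the accuracy.

It suffices to compute $\delta'$ up to an error $e^{-\lambda^3}$. We update $x$ from the column coordinates and recompute the row slacks, which amplifies this error by at most $e^{O(\lambda)}$.

### 5.4 Summary

**Algorithm 1:** Path-following with balanced weights

*Input:* A linear program in the form of Sect. 2, with a border and its forest

1. Initialize $x$, $w$, and $c$ as in Sect. 5.1.
2. For every iteration of the cost schedule:
   - (a) Estimate $\rho=\log(w/\hat w)$ up to $\lambda^{-8}$.
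   - (b) Compute $\beta$ from (17), set $w\leftarrow we^\beta$, and update $c$.
   - (c) Recenter $x$ as in Sect. 5.3.
3. Return $x$.

Let $x$ be the final exact center, $x'$ the returned point, and $x^*$ an optimal solution with slacks $s^*$. By (4),

$$c^T(x-x^*)=\sum_rw_r(1-s_r^*/s_r)\le4k,\qquad c^T(x'-x)=\sum_rw_r(s_r'/s_r-1)\le4k.$$

As $c=(8k/\varepsilon)c^*$, the point $x'$ is within $\varepsilon$ of the optimum. This proves the correctness and the number of Newton steps in Theorem 2. So far, no randomness has been needed.

## 6 Running time

We now show that an iteration costs $\tilde O(Z)$ operations on average. Note that $\mathrm{nnz}(A)=O(Z)$.

### 6.1 Reduction to systems of order k

For a given scaling, we compute unit vectors $u_v$ with $Q_v=u_vu_v^T$ for all local nodes from the leaves upwards, using (1) and (2). The entries of $g_v$ outside $S_v$ are annihilated in (1). Thus, node $v$ costs $O(|S_v|)$ operations, and the total is $O(M)$. Afterwards, we can apply $P_0:=P_C^-$ in $O(M)$ operations.

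Let $G_C$ and $G_R$ have the columns $g_l$ for $l\in C$ and $g_r$ for $r\in R$. Define

$$W_C=h^{1/2}G_C,\quad W_R=h^{-1/2}G_R,\quad F_C=(I-P_0)W_C,\quad F_R=P_CW_R.$$

For $v\in\{C,R\}$, we have $Q_v=F_vK_v^{-1}F_v^T$ with $K_v=F_v^TF_v$, and

$$y^TK_Cy=\min_{u\in L(V\setminus T)}|h^{1/2}(G_Cy+u)|^2,\qquad y^TK_Ry=\min_{u\perp L(V\setminus R)}|h^{-1/2}(G_Ry+u)|^2.\tag{18}$$

Write $K\approx_aK'$ if $e^{-a}K'\preceq K\preceq e^aK'$ in the semidefinite order. By (18), scalings within a factor $e^a$ of each other give matrices related by $\approx_a$. The rows of $F_v$ indexed by $v$ form a diagonal matrix with entries $h_r^{\pm1/2}$. Hence, for all scalings that we use, the eigenvalues of $K_v$ lie between $e^{-O(\lambda)}$ and $e^{O(\lambda)}$.

Suppose that we have explicit matrices $Y_v\approx_1K_v^{-1}$ for the scaling $\tilde h$ at the start of an iteration. They are constant-factor preconditioners for all scalings in that iteration. Richardson iteration then solves systems in $K_C$ to any fixed accuracy $e^{-\lambda^{O(1)}}$ in $\tilde O(Z)$ operations. Using these solves for the products with $P_C=P_0+Q_C$, the same holds for $K_R$. We can thus apply $Q_C$, $Q_R$, and $P(V)=P_0+Q_C-Q_R$, which implements step (c).

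For step (a), the local diagonals are explicit. For a border node and a standard Gaussian vector $y$, the entry $(Q_vy)_r$ is Gaussian with variance $(Q_v)_{rr}$. Averaging its square over $\lambda^{18}$ independent vectors gives all diagonal entries up to a relative error $\lambda^{-8}/4$, with probability at least $1-e^{-3\lambda}$. By Lemma 2, using $s'$ instead of $s$ changes these entries by $O(e^{-\lambda^2})$. This is negligible, since $\hat w\ge1/M$.

### 6.2 Maintaining the preconditioners

Differentiating (18) gives $\dot K_v=\sigma_vF_v^T\Xi F_v$. For the scaling $\tilde h$, we obtain from (5) and Lemma 5 that

$$\|K_v^{-1/2}\dot K_vK_v^{-1/2}\|_F=\|Q_v\Xi Q_v\|_F\le\Big(\sum_r\tau_r^v\xi_r^2\Big)^{1/2}\le2\|\xi\|\le1.$$

The integral of the left-hand side along a curve from $K'$ to $K$ is at least $\|\log(K'^{-1/2}KK'^{-1/2})\|_F$ [6, Theorem 6.1.6]. Hence, both border matrices satisfy the stability assumption of the following lemma, which we prove in Appendix B.

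**Lemma 6** *Let $\zeta\in\{\lambda^{-3},\lambda^{-5}\}$, $Z\ge k^2$, and $t_{\max}\le e^\lambda$. Let $K_0,\dots,K_{t_{\max}}$ be positive definite matrices of the same order, at most $k$, with eigenvalues between $e^{-O(\lambda)}$ and $e^{O(\lambda)}$. Assume that*

$$\|\log(K_{t'}^{-1/2}K_tK_{t'}^{-1/2})\|_F\le t-t'\qquad\text{for }t'<t.$$

*Assume also that, at time $t$, some symmetric $\hat K_t\approx_\zeta K_t$ can be multiplied with any $b\le k$ vectors in $\tilde O(Z\sqrt b)$ operations. Then we can compute an explicit $Y_t\approx_{O(\lambda\zeta)}K_t^{-1}$ at each time $t$, using $\tilde O((t_{\max}+\sqrt k)Z)$ operations in total. Each step fails with probability at most $e^{-3\lambda}$, even if $K_t$ depends on earlier outputs.*

It remains to provide the products. Square matrices of order $b$ can be multiplied in $O(b^{5/2})$ operations [10]. By splitting into square blocks, a dense matrix with $k$ columns and $O(Z/k)$ rows, or its transpose, can therefore be multiplied with $b\le k$ vectors in $O(Z\sqrt b)$ operations.

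Let $W=(W_C,W_R)$. By (2), the matrices $W^TW$ and $W^TP_0W$ are signed sums of outer products of the rows of $W$ and of the vectors $u_v^TW$. All these vectors can be formed in $O(Z)$ operations. For $v\notin T$, row $v$ of $W$ and the vector $u_v^TW$ have at most $d_v$ non-zero entries. If $d_v^2\le k$, we add their outer products into explicit $k\times k$ matrices. We store the remaining $O(Z/k)$ vectors, including the rows indexed by $T$, as a dense matrix. This supports the required products with all blocks of $W^TW$ and $W^TP_0W$.

In particular, it supports products with $K_C=W_C^T(I-P_0)W_C$, and we apply Lemma 6 with $\zeta=\lambda^{-5}$. Next, let $H=W_C^T(I-P_0)W_R$. Then

$$K_R=W_R^TP_0W_R+H^TK_C^{-1}H.$$

Both summands are positive semidefinite. Replacing $K_C^{-1}$ by $Y_C$ thus gives an admissible $\hat K_R$ for $\zeta=\lambda^{-3}$.

Finally, suppose that $R=\emptyset$ and $Z=M+\mathrm{nnz}(A)+k^2$. The diagonal entries of $Q_C$ are the leverage scores of $F_C$ and are at most $2w_r$. We keep row $r$ of $F_C$ independently with probability $p_r=\min\{1,\lambda^{12}w_r\}$ and scale it by $p_r^{-1/2}$. By the matrix Chernoff bound [25], with probability at least $1-e^{-3\lambda}$, we keep $\tilde O(k)$ rows whose Gram matrix is an admissible $\hat K_C$. Each kept row can be formed in $O(k)$ operations from the vectors $u_v^TW$. Products with $b$ vectors then take $\tilde O(k^2\sqrt b)$ operations.

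There are at most $e^\lambda$ iterations, so the total failure probability is at most $e^{-\lambda}\le\varepsilon$. This completes the proof of Theorem 2.

## 7 Conclusion

In this paper, we showed that the auxiliary variables and constraints of the Bertsimas–Sim reformulation need not increase the iteration bound of an interior point method by more than polylogarithmic factors. This holds even if every coefficient is uncertain and every constraint has its own budget. For dense square problems, we obtained $\tilde O(n^{2.5})$ operations, which is, to the best of our knowledge, the first subcubic bound with polylogarithmic dependence on the accuracy. The proof applies to all feasible, box-constrained linear programs with a small border of bounded depth.

Our results are asymptotic. The polylogarithmic factors are large, and we have neither analyzed the bit complexity nor performed experiments. Moreover, dense nominal problems can be solved with fewer operations than our bound [7, 9]. Matching those results would require iterations that do not read all uncertain coefficients. On the practical side, it would be interesting to test whether weights of the form (5) accelerate the relaxations in robust branch and bound.

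## A Computing the weight step

Up to sign and scaling, (17) asks us to maximize $q^Ty$ subject to constraints $\sum_{r\in S_v}w_ry_r^2\le b_v$ with $b_v>0$. There is one constraint for every local node and one for $V$, which we regard as the root. We set $y_r=0$ if $q_r=0$ and ignore these coordinates.

Start with caps $t_r=\infty$ and process the nodes from the leaves upwards. At node $v$, find the largest $\theta_v\in(0,\infty]$ with

$$\sum_{r\in S_v}\frac{q_r^2}{w_r}\min\{\theta_v,t_r\}^2\le b_v,$$

and replace $t_r$ by $\min\{\theta_v,t_r\}$ for all $r\in S_v$. By sorting, this takes $\tilde O(M)$ operations in total. The vector $y_r=t_rq_r/w_r$ is feasible, since caps never increase.

Let $\bar\theta_v$ be the minimum of $\theta_a$ over $v$ and its ancestors. Define $\nu_v=1/\bar\theta_v-1/\bar\theta_{\operatorname{parent}(v)}\ge0$, where the second term is zero at the root. Then

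$$q_r=w_ry_r\sum_{v:\,r\in S_v}\nu_v.$$

If $\nu_v>0$, then $\theta_v$ is finite and no ancestor lowers a cap in $S_v$, so the constraint of $v$ is tight. These are the Karush–Kuhn–Tucker conditions, and thus $y$ is optimal.

## B Proof of Lemma 6

Amortized low-rank updates of slowly changing matrices are used in [9, 16]. We combine a dyadic update schedule, as in [20], with randomized subspace iteration [15] and a block BFGS update [14].

Let $k$ denote the order of the matrices. We form and invert $\hat K_0$ in $\tilde O(Z\sqrt k)$ operations. For $t>0$, let $2^\ell$ be the largest power of two dividing $t$, and let

$$t'=t-2^\ell,\qquad b=\min\{k,\lceil4^\ell/\zeta^2\rceil\}.$$

If $b=k$, we form and invert $\hat K=\hat K_t$ directly. Otherwise, suppose that $Y_{t'}\approx_aK_{t'}^{-1}$ with $a=O(\lambda\zeta)$. Let $Y$ be $Y_{t'}$ times a uniformly random number from $[1,e^\zeta]$, and let

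$$E=\hat K^{1/2}Y\hat K^{1/2}-I.$$

The random factor makes $E$ non-singular with probability one.

By assumption, at most $b$ eigenvalues of $K_{t'}^{-1}K_t$ lie outside $[e^{-\zeta},e^\zeta]$. By the Courant–Fischer theorem, at most $b$ eigenvalues of $E$ therefore have absolute value larger than $\chi=e^{a+3\zeta}-1$.

Draw a standard Gaussian $k\times b$ matrix $\Omega$, let $p=\lceil\lambda^2/\zeta\rceil$, and compute

$$S=(Y\hat K-I)^p\Omega,\qquad F=S(S^T\hat KS)^{-1}S^T,\qquad Y_t=F+(I-F\hat K)Y(I-\hat KF).$$

This takes $\tilde O(Z\sqrt b)$ operations. Let $\Pi$ be the orthogonal projection onto the range of $\hat K^{1/2}S=E^p\hat K^{1/2}\Omega$. Then

$$\hat K^{1/2}Y_t\hat K^{1/2}=I+(I-\Pi)E(I-\Pi).\tag{19}$$

Let $V_1$ contain orthonormal eigenvectors for the $b$ eigenvalues of $E$ of largest absolute value, and let $V_2$ contain the others. Write $\Omega_i=V_i^T\hat K^{1/2}\Omega$. A standard Gaussian $b\times b$ matrix $G$ satisfies $\Pr[\|G^{-1}\|_2>u]\le2.35\sqrt b/u$ [24]. Hence, $\|\Omega_2\|_2\|\Omega_1^{-1}\|_2\le e^{O(\lambda)}$ with probability at least $1-e^{-3\lambda}$. From

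$$E^pV_1=E^p\hat K^{1/2}\Omega\,\Omega_1^{-1}-E^pV_2\Omega_2\Omega_1^{-1},$$

we obtain $\|(I-\Pi)E^p\|_2\le e^{O(\lambda)}\chi^p$. For unit vectors $x$, Jensen's inequality gives $|Ex|^p\le|E^px|$. Applying this in the range of $I-\Pi$ yields $\|(I-\Pi)E\|_2\le(1+\zeta)\chi$.

By (19), we conclude that $Y_t\approx_{a'}K_t^{-1}$ with $a'\le a+O(\zeta+a^2)$. The binary expansion of $t$ has exactly one more non-zero digit than that of $t'$, and it has $O(\lambda)$ digits. Since $\zeta\le\lambda^{-3}$, induction on the number of non-zero digits gives $a'=O(\lambda\zeta)$ and $a'^2\le\zeta$ throughout.

Finally, each value of $\ell$ occurs at most $t_{\max}/2^\ell$ times and costs $\tilde O(2^\ell Z)$ operations each time. Summing over the $O(\lambda)$ values of $\ell$ proves the lemma. □
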